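# Exact Constant and Bandwidth Threshold in the Uniform Gaussian Approximation of Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how small the remainder can be when a kernel regression or density estimate in $d$ dimensions is approximated by a Gaussian process. The kernel has compact support and more than $d/2$ square integrable derivatives. The observations have a continuous joint density, a positive design density and enough bounded conditional moments. If $b_n^d=n^{-\alpha+o(1)}$ with $0<\alpha<1$, the smallest uniform remainder on a cube, over all couplings, is $\{\kappa(2\alpha-1)_++o(1)\}\log n/(nb_n^d)$, both in probability and almost surely. Here $\kappa$ is a variational constant of the kernel multiplied by a ratio of conditional moments. When $\kappa>0$ we also find the exact power of $n$ in the probability that the best coupling exceeds a given level, over a range of levels set by the moment condition.

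## I. Introduction

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with density $f$. Write $g$ for the density of $X$ and $r(x)=E(Y\mid X=x)$. Given a kernel $K$ and a bandwidth $b=b_n$, put $N=nb^d$ and
$$g_n(x)=\frac1N\sum_{i\le n}K\Big(\frac{x-X_i}{b}\Big),\qquad h_n(x)=\frac1N\sum_{i\le n}K\Big(\frac{x-X_i}{b}\Big)Y_i .$$
The Nadaraya–Watson estimate is $r_n=h_n/g_n$, taken to be zero where $g_n=0$. Let $T_n$ be any of these three estimates, with the following centring and weights.

| $T_n$ | $\bar T_n$ | $\psi_{n,x}(y)$ | $\psi_x(y)$ |
|---|---|---|---|
| $g_n$ | $Eg_n$ | $1$ | $1$ |
| $h_n$ | $Eh_n$ | $y$ | $y$ |
| $r_n$ | $Eh_n/Eg_n$ | $(y-\bar T_n(x))/Eg_n(x)$ | $(y-r(x))/g(x)$ |

Set $\phi_x(t,y)=K((x-t)/b)\psi_{n,x}(y)$. Let $\rho_n$ be a continuous centred Gaussian process, indexed by a cube $J$, with the covariance of $b^{-d}\phi_x(X,Y)$. A *coupling* is a realization of the sample and the processes $\rho_n$ on one probability space; the joint law of different $\rho_n$ is unrestricted. Every coupling defines a remainder through
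$$T_n=\bar T_n+n^{-1/2}\rho_n+\varepsilon_n,\qquad R_n=\frac{N}{\log n}\sup_J|\varepsilon_n|. \tag{1}$$

Mack and Silverman (1982) based their uniform consistency theorems on this decomposition. For $d=1$, and $h_n$ truncated at a level $B_n$, their Proposition 2 states a remainder $O(B_nN^{-1}\log^2n)$. For $g_n$ and $d=1$, the theorem of Komlós, Major and Tusnády (1975) gives $R_n=O(1)$. Rio (1994) treated multivariate density estimates. For Lipschitz kernels, Cattaneo and Yu (2025) bounded $N^{1/2}\sup|\varepsilon_n|$ by a multiple of $N^{-1/d}\sqrt{\log n}+N^{-1/2}\log n$ in density estimation. In regression their best bound has $d+2$ in place of $d$, and they left optimality open. Chernozhukov, Chetverikov and Kato (2014) approximated the supremum rather than the process, and Cattaneo, Masini and Underwood (2026) studied couplings that match higher moments. Huang, Lin, Wang and Pang (2026) obtained lower bounds for empirical processes, including a mean square bound due to skewness. We know of no earlier determination of the best possible remainder in (1).

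To describe it, let $\mu=\sum_l\mu_l\delta_{z_l}$ range over finitely supported signed measures on $\mathbb R^d$. Write $\|\mu\|=\sum|\mu_l|$ and $K_\mu=\sum\mu_lK(\cdot+z_l)$, and define
$$\Lambda=\sup_{\|\mu\|=1}\frac{\int K_\mu^3}{\int K_\mu^2},\qquad \kappa=\frac\Lambda3\,\sup_{x\in J}\frac{|E(\psi_x(Y)^3\mid X=x)|}{E(\psi_x(Y)^2\mid X=x)}. \tag{2}$$
Suppose that $b^d=n^{-\alpha+o(1)}$ and that the smoothness and moment conditions (C1)–(C3) below hold. We prove that every coupling has $\liminf R_n\ge\kappa(2\alpha-1)_+$ almost surely, and that some coupling attains this value as a limit. Thus, when $\kappa>0$ and $\alpha>1/2$, the best remainder is asymptotic to
$$\kappa\,\frac{\log(1/(nb^{2d}))}{nb^d}.$$
When $\alpha\le1/2$ it is of smaller order than $N^{-1}\log n$. Our hypotheses do not contain those of the papers above; for instance, a Lipschitz kernel need not satisfy (C1) when $d\ge2$.

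The threshold has a heuristic explanation. About $\lambda=n^{\alpha-u}$ windows deviate by $\sqrt{2u\log n}$ standard deviations. Skewness changes their expected number by a relative amount near $N^{-1/2}$. This is visible against the relative fluctuation $\lambda^{-1/2}$ only if $u<2\alpha-1$. Only those windows have to be moved, and the least displacement that suffices is $\kappa uN^{-1}\log n$.

Several ingredients are borrowed. We use the dyadic scheme with conditional quantile transformations (Rosenblatt (1952), Einmahl (1989), Zaitsev (1998)), on piecewise polynomial spaces like those of Alpert (1993). Turning an Edgeworth expansion into a polynomial transport follows Davie (2014). The Jacobian formula for Gaussian flows is classical; see Cruzeiro (1983). In another problem, Li and Wu (2026) improve a coupling by a change of Gaussian variables that is controlled in total variation. Our task is to find the optimal change and to prove that nothing does better.

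Section II contains the constructions and the lower bound. The theorems are stated and deduced in Section III.

## II. Some Preliminaries

The argument has four stages:

(i) truncation;
(ii) a dyadic coupling with an explicit error;
(iii) optimal correction of that error;
(iv) a lower bound for all couplings.

We assume the following throughout.

**(C1)** $K$ has compact support, $\int K=1$, and $K$ belongs to the Sobolev space $W^{\beta,2}(\mathbb R^d)$ for some $\beta>d/2$. We take its continuous version and put $\theta=1-d/(2\beta)$.

**(C2)** $J$ is a nondegenerate closed cube in the interior of $Q=[0,1]^d$, and $P(X\in Q)<1$. The density $f$ is continuous on $Q\times\mathbb R$, $g>0$ on $Q$, and $\sup_{x\in Q}\int|y|^sf(x,y)\,dy<\infty$.

**(C3)** $b^d=n^{-\alpha+o(1)}$ with $0<\alpha<1$, and
$$s>\max\Big\{\frac{2}{\theta(1-\alpha)},\ 1+\frac2\theta\Big\}.$$

In particular $s>3$. Hence $g$ and the first three conditional moments of $Y$ are continuous on $Q$, and the conditional variance is bounded away from zero.

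Write $\ell=\log n$, and take $n$ large. A number $A\ge2$ is fixed, and an event is called *rare* if its probability is $O(n^{-A})$. Constants and constructions may depend on $A$. Since $A$ is arbitrary, we may take unions of polynomially many rare events. The constants $C,c_0>0$ do not depend on the parameters $\epsilon,p,M$ introduced later. Terms $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform in location.

As $K$ is Hölder continuous, $x\mapsto\phi_x$ is Hölder continuous with a constant polynomial in $n$. So it is enough to prove uniform bounds on a grid of polynomial size. For the Gaussian processes this follows from the inequalities of Dudley and Borell.

### Truncation

Choose $\zeta<\theta(1-\alpha)/2$ so near this bound that $s\zeta>1$ and $(s-1)\zeta>1-\alpha$, and put $B=n^\zeta$. Replace $Y_i$ by zero if $X_i\in Q$ and $|Y_i|>B$. Let $\Omega_n$ be the event that none of the first $n$ observations is changed.

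Let $\nu$ be $n$ times the law of a truncated pair, and let $\xi$ be the counting measure of the truncated sample minus $\nu$. The notation $\langle\cdot,\cdot\rangle$, $|\cdot|$ refers to $L^2(\nu)$. A *bridge* is a centred Gaussian linear process $\Gamma$ on $L^2(\nu)$ with $\operatorname{var}\Gamma(w)=|w|^2-\nu(w)^2/n$.

Put $k_x(t,y)=K((x-t)/b)/Eg_n(x)$ if $T_n=r_n$, and $k_x=0$ otherwise. Define
$$Z_n(x)=\frac{\xi(\phi_x)}{1+\xi(k_x)/N},\qquad R_n^*=\ell^{-1}\sup_J|Z_n(x)-\Gamma(\phi_x)|.$$

**Proposition 1.** *We have $P(\Omega_n^c)=O(n^{1-s\zeta})$, and almost surely $\Omega_n$ holds for all large $n$. A coupling of the sample with $\rho_n$ yields a coupling of the truncated sample with a bridge, and conversely, such that $R_n-R_n^*=o(1)$ on $\Omega_n$ outside a rare event.*

*Proof.* Markov's inequality gives the first assertion. The second follows, as in Mack and Silverman (1982), from $\sum n^{-s\zeta}<\infty$ and the monotonicity of $n^\zeta$.

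Truncation changes $nE\phi_x$ by $O(NB^{1-s})=O(n^{-c_0})$. For $T_n=r_n$ we have $g_n/Eg_n=1+\xi(k_x)/N$, which exceeds $1/2$ outside a rare event. Hence $N(T_n-\bar T_n)=Z_n+o(1)$ on $\Omega_n$ outside a rare event.

On functions $w^0(t)+w^1(t)y$, the Brownian bridge of $(X,Y)$ can be represented as
$$\mathbb B(w^0+w^1r)+\mathbb W(w^1\sigma\sqrt g).$$
Here $\mathbb B$ is the Brownian bridge of $X$, $\mathbb W$ is an independent white noise, and $\sigma^2$ is the conditional variance. Use the same $\mathbb B,\mathbb W$ for the truncated law. Since $r$ and $\sigma$ change by $O(B^{2-s})$, the difference $Nn^{-1/2}\rho_n(x)-\Gamma(\phi_x)$ has standard deviation $O(\sqrt NB^{2-s})$. This is $O(n^{-c_0})$ because $B\le\sqrt N$. Glue this coupling to the given one. ∎

### The dyadic coupling

For a dyadic cube $I\subset Q$ of side $2^{-j}$ (level $j$), let $\mathcal P_I$ consist of the functions $1_I(t)\{w^0(t)+w^1(t)y\}$, where $w^0,w^1$ are polynomials of degree at most $\lceil\beta\rceil$. Let $\mathcal D_I$ be the orthogonal complement of $\mathcal P_I$ in the sum of the spaces of its children.

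Add a root $*$ at level $-1$. Its children are $Q$ and $Q^c$, and both $\mathcal P_*$ and $\mathcal P_{Q^c}$ consist of constants on their respective domains. We call the root and the dyadic cubes *nodes*. Let $P_j$ and $\Delta_j$ be the projections on the sums of the $\mathcal P_I$ and of the $\mathcal D_I$ at level $j$. Put
$$m_j=n2^{-jd},\qquad H(w)=\tfrac16\nu(w^3),\qquad [w^0+w^1y]=\sup_t(|w^0|+|w^1|).$$
By (C2), $|w|^2$ is comparable with $n\int\{(w^0)^2+(w^1)^2\}$ for such functions supported in $Q$. Therefore
$$|\nu(w_1w_2w_3)|\le C[w_1]\,|w_2|\,|w_3|,\qquad [w]\le Cm_j^{-1/2}|w|\quad\text{if }w=P_{j+1}w. \tag{3}$$

Define $j_0$ by $2^{-j_0}\le b<2^{1-j_0}$. Then
$$|\phi_x-P_j\phi_x|\le C\sqrt N\,2^{-\beta(j-j_0)}\quad(j\ge j_0),\qquad |P_j\phi_x|\le CNm_j^{-1/2}\quad(j\le j_0). \tag{4}$$
The first bound is the usual estimate for piecewise polynomial approximation in $W^{\beta,2}$ (Dupont and Scott (1980)). The second follows from (3) and $|\langle\phi_x,w\rangle|\le CN[w]$. With $\eta=\min(\beta-d/2,\,d/4)$ we deduce
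$$|\Delta_j\phi_x|\le Cm_j^{1/2}2^{-\eta|j-j_0|},\qquad [\phi_x-P_j\phi_x]\le C2^{-(\beta-d/2)(j-j_0)}\quad(j\ge j_0). \tag{5}$$
For the last bound, sum (3) over the finer levels. The same estimates hold for $k_x$.

Choose $j_*$ with $m_{j_*}\asymp B^2n^{\epsilon_0}$, where $0<\epsilon_0<\theta(1-\alpha)-2\zeta$. By (4) and (5), both the $L^2(\nu)$ norm and the essential supremum of $\phi_x-P_{j_*}\phi_x$ are $O(n^{-c_0})$. By Bernstein's inequality and the Gaussian tail bound, this function contributes $o(1)$ to $\xi$ and to a bridge, outside a rare event. So only nodes of level less than $j_*$ matter.

For the next two lemmas, replace the sample by a Poisson process of intensity $\nu$. Fix a node $I$ of level $j<j_*$ and write $m=m_j$. Let $w_I=z_I+v_I\in\mathcal P_I\oplus\mathcal D_I$ represent the restriction of $\xi$ to this space. It is centred and has identity covariance.

Choose a basis $(a_i)$ of $\mathcal P_I\oplus\mathcal D_I$ that contains a basis of $\mathcal P_I$, the function $1_I$, and the indicators of all children but one. For cubes, obtain it from one fixed basis by rescaling $t$. The indicators give lattice coordinates. Add independent uniform variables on $[-\frac12,\frac12]$ to these coordinates of $w_I$, and call the result $\tilde w=\tilde z+\tilde v$. Then $|\tilde w-w_I|\le Cm^{-1/2}$, and $\tilde z$ determines $z_I$. We write $\mathsf n$ for the standard normal density of any finite-dimensional Euclidean space.

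**Lemma 1.** *For fixed $R$, the law of $\tilde w$ on $\{|w|\le R\sqrt\ell\}$ is within $O(n^{-A})$ in total variation of a measure with density*
$$\mathsf n(w)\{1+H(w)+O(m^{-1/2}\sqrt\ell)\}.$$

*Proof.* Put $a=\sum\tau_ia_i$, with $|\tau_i|\le\pi$ for the lattice coordinates. Then $|a|\asymp\sqrt m|\tau|$, and $(\xi(a_i))$ has characteristic function $\exp\int(e^{\mathrm ia}-1-\mathrm ia)\,d\nu$.

By continuity and compactness, $f\ge c_0$ on a box above each child cube. After rescaling $t$, these boxes can be taken from a finite list. For the child $Q^c$ use the whole set, whose mass is of order $n$. The function $a$ is a polynomial on each box, and it takes values in $2\pi\mathbb Z$ on all boxes only if $\tau=0$. Thus, on any fixed ball $|\tau|\le\tau_0$, the characteristic function has modulus at most $e^{-c_0m\min(|\tau|^2,1)}$.

The Poisson process contains independent homogeneous processes on the boxes above the child cubes. Discard the event, of probability at most $e^{-c_0m}$, that one of them has less than half its expected number of points. For large $|\tau|$, the nonconstant coefficients of $a$ on some box have size at least $c_0|\tau|$. The average of $e^{\mathrm ia}$ over that box is then at most $C|\tau|^{-c_0}$, by van der Corput's estimate for polynomial phases (Carbery, Christ and Wright (1999)). The Fourier transform of the retained law is therefore at most $(C|\tau|^{-c_0})^{c_0m}$. Its integral over $|\tau|>\tau_0$ is exponentially small if $\tau_0$ is large.

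Consequently, in Fourier inversion, the region $|a|>\ell$ contributes less than any power of $n^{-1}$. On $|a|\le\ell$ use, for $i\ge3$,
$$\nu(|a(\cdot)|^i)\le C^i|a|^i\,m^{-1/2}(B/\sqrt m)^{i-3},\qquad B/\sqrt m\le Cn^{-\epsilon_0/2}.$$
Expansion to a sufficiently high fixed order writes the characteristic function as
$$e^{-|a|^2/2}\{1-\mathrm iH(a)+\text{polynomial}\},$$
up to an arbitrarily high power of $n^{-1}$. The coefficients of the polynomial are $O(m^{-1/2}n^{-c_0})$.

On inversion, the cubic term gives $H(w)$ plus a linear form with coefficients $O(m^{-1/2})$. The other terms are $o(m^{-1/2})$ on the stated ball. Finally, spreading the lattice coordinates moves $w$ by $O(m^{-1/2})$, which changes the density by a factor $1+O(m^{-1/2}\sqrt\ell)$. ∎

Let $V_I(z,v)$ be the projection of $(3z^2+3zv+v^2)/6$ on $\mathcal D_I$. By (3), this quadratic map has coefficients $O(m^{-1/2})$. It satisfies
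$$\langle V_I(z,v),v\rangle=H(z+v)-H(z). \tag{6}$$

**Lemma 2.** *There is a standard normal vector $\Gamma_I\in\mathcal D_I$, constructed from $w_I$ and auxiliary randomness, which is independent of $z_I$. Outside a rare event,*
$$|w_I|+|\Gamma_I|\le C\sqrt\ell,\qquad |v_I-\Gamma_I-V_I(z_I,\Gamma_I)|\le Cm^{-1/2}\sqrt\ell .$$

*Proof.* By Bernstein's inequality, $|\tilde w|>R\sqrt\ell$ is rare for large $R$. On the ball of radius $2R\sqrt\ell$, the map $(z,v)\mapsto(z,v+V_I(z,v))$ is a diffeomorphism close to the identity, with Jacobian $1+O(m^{-1/2}\sqrt\ell)$. Let $(\tilde z,v')$ be the preimage of $\tilde w$, with $v'=0$ if there is none.

By Lemma 1 and (6), the law of $(\tilde z,v')$ is within $O(n^{-A})$ of a measure on that ball with density
$$\mathsf n(z)\{1+H(z)\}\,\mathsf n(v)\{1+O(m^{-1/2}\sqrt\ell)\}.$$
Extend this density to all $v$ by omitting the last factor; the added mass is $O(n^{-A})$. A maximal coupling, conditional on $\tilde z$, gives $v''$ that equals $v'$ outside a rare event and has conditional density $\mathsf n(v)\{1+O(m^{-1/2}\sqrt\ell)\}$ everywhere.

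Transform the coordinates of $v''$ successively by their conditional distribution functions and then by $\Phi^{-1}$, where $\Phi$ is the normal distribution function. The result $\Gamma_I$ is standard normal and independent of $\tilde z$, hence of $z_I$. Each conditional distribution function differs from $\Phi$ by $O(m^{-1/2}\sqrt\ell)\min(\Phi,1-\Phi)$. So each coordinate moves by $O(m^{-1/2}\sqrt\ell)$. The assertion now follows from $\tilde v=v'+V_I(\tilde z,v')$. ∎

Next we isolate the levels near $j_0$. For a fixed large integer $p$, put
$$q=\lceil2\beta p/d\rceil,\qquad j_1=j_0-q,\qquad j_2=j_0+p.$$
Call the cubes of level $j_1$ *cells*. Let $\mathcal E$ be the range of $P_{j_2}-P_{j_1}$, with projection $P_{\mathcal E}$. It is an orthogonal sum of spaces of fixed dimension, one for each cell. By (4),
$$|\phi_x-P_{\mathcal E}\phi_x|+|k_x-P_{\mathcal E}k_x|\le C2^{-\beta p}\sqrt N. \tag{7}$$

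For $w\in\mathcal E$, let $V^0(w)$ be the sum of $V_I(z,v)$ over the levels $j_1\le j<j_2$, where $z$ and $v$ are the projections of $w$ on $\mathcal P_I$ and $\mathcal D_I$. This quadratic map acts on each cell separately. The identities (6) telescope to
$$\langle V^0(w),w\rangle=H(w). \tag{8}$$
Finally, put $\Theta_x(w)=N^{-1}\langle w,\phi_x\rangle\langle w,k_x\rangle$.

**Proposition 2.** *The truncated sample can be coupled with a bridge $\Gamma$ as follows. For each fixed $p$, if $G$ is the component of $\Gamma$ in $\mathcal E$, then outside a rare event*
$$\sup_J\big|Z_n(x)-\Gamma(\phi_x)-\langle V^0(G),\phi_x\rangle+\Theta_x(G)\big|\le C2^{-\eta p}\ell .$$

*Proof.* In the Poisson model, apply Lemma 2 at every node of level less than $j_*$, with independent randomizations. The vector $w_I$ is the sum of the $z$'s of the children of $I$, and disjoint cubes are independent. Induction from the finest level upwards shows that the $\Gamma_I$ are mutually independent and independent of $z_*$, that is, of the total count.

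The errors $\delta_I=v_I-\Gamma_I$ are centred, and are independent within a level. Outside a rare event, $\delta_I$ is the sum of two terms bounded by
$$Cm_j^{-1/2}\sqrt\ell\qquad\text{and}\qquad Cm_j^{-1/2}|w_I|^2\,1\{|w_I|\le C\sqrt\ell\}.$$
The variable $|w_I|^21\{|w_I|\le C\sqrt\ell\}$ has uniformly exponential tails. Removing the rare event changes the mean of $\delta_I$ by $O(n^{-A/2})$, and $A$ may be enlarged here. Apply Hoeffding's inequality to the first terms and Bernstein's to the second, after centring. With (5), this gives
$$\Big|\sum_{I\text{ of level }j}\langle\delta_I,\phi_x\rangle\Big|\le C\ell\,2^{-\eta|j-j_0|} \tag{9}$$
outside a rare event, and likewise for $k_x$.

Now condition on the total count being $n$. This produces the truncated sample, leaves the joint law of the $\Gamma_I$ unchanged, and multiplies exceptional probabilities by $O(\sqrt n)$. Complete $\sum\Gamma_I$ to a bridge by adding independent Gaussian components.

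By (9), the levels outside $[j_1,j_2)$ contribute at most $C2^{-\eta p}\ell$ to $\xi(\phi_x)-\Gamma(\phi_x)$. On the other levels, Lemma 2 allows us to replace $\delta_I$ by $V_I(z_I,\Gamma_I)$, with total error $O(\sqrt\ell)$.

It remains to replace $z_I$ by the projection of $G$ on $\mathcal P_I$. Up to $O(N^{-1/2}\ell)$, their difference is the restriction to $I$ of $z_{I_1}$, where $I_1$ is the cell containing $I$. By (3), this has norm at most $C2^{-(j-j_1)d/2}\sqrt\ell$. At most $C2^{(j-j_0)_+d}$ cubes of level $j$ meet the support of $\phi_x$. By (5) and the Cauchy–Schwarz inequality, the replacement costs at most
$$C\ell\sum_{j\ge j_1}2^{-(j-j_1)d/2+(j-j_0)_+d/2-\eta|j-j_0|}+o(1)\le C2^{-\eta q}\ell .$$

Lastly, $Z_n(x)=\xi(\phi_x)-\xi(\phi_x)\xi(k_x)/N+o(1)$. By (7) and (9), the two factors in the product differ from $\langle G,\phi_x\rangle$ and $\langle G,k_x\rangle$ by at most $C2^{-\beta p}\sqrt{N\ell}$. All four quantities are at most $C\sqrt{N\ell}$. So the product, divided by $N$, is within $C2^{-\beta p}\ell$ of $\Theta_x(G)$. ∎

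### The optimal correction

To leading order, the effect of $V^0$ on the Gaussian law depends only on its radial component (8). We therefore look for the smallest field with that component.

Let $\mu$ be carried by points $x_0+bz_l\in J$, with $x_0\in J$ and the $z_l$ bounded. Put $\phi_\mu=\sum\mu_l\phi_{x_0+bz_l}$. Uniform continuity of the conditional moments gives, for $i=2,3$,
$$\nu(\phi_\mu^i)=Ng(x_0)E(\psi_{x_0}(Y)^i\mid X=x_0)\int K_\mu^i+o(N\|\mu\|^i). \tag{10}$$
By (2), it follows that
$$|H(\phi_\mu)|\le\tfrac12\kappa\|\mu\|\,|\phi_\mu|^2+o(N\|\mu\|^3). \tag{11}$$

Fix an integer $M$. A *block* $S$ is a union of cells lying in a cube of side $M2^{-j_1}$. Let $\mathcal E_S$ be the corresponding part of $\mathcal E$, and let $J_S$ be the set of $x\in J$ for which $K((x-\cdot)/b)$ vanishes outside $S$.

**Proposition 3.** *Let $\epsilon>0$ and let $p$ be sufficiently large, depending on $\epsilon$. For every $M$ and all large $n$, each block has maps $V_S^1,V_S^2:\mathcal E_S\to\mathcal E_S$, positively homogeneous of degree two and smooth away from zero, such that for $|w|=1$ and $x\in J_S$,*
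$$\langle V_S^1(w),w\rangle=H(w),\qquad |\langle V_S^1(w),\phi_x\rangle|\le\kappa/2+\epsilon,$$
$$\langle V_S^2(w),w\rangle=0,\qquad |\langle V_S^2(w),\phi_x\rangle-\Theta_x(w)|\le\epsilon .$$
*On the unit sphere $|V_S^i|\le C_1N^{-1/2}$, with $C_1$ independent of $M$, and the first two derivatives of $V_S^i$ are $O(N^{-1/2})$.*

*Proof.* Fix a unit vector $w\in\mathcal E_S$, and put $D=2^{pd/2}N^{-1/2}$, so that $[w]\le CD$. Constants $C_\epsilon$ do not depend on $p$ or $M$.

*Step 1.* Let $c'=\kappa/2+\epsilon/3$. We claim that, for large $C_\epsilon$ and every $\mu$ carried by $J_S$,
$$|H(w)|\le c'\|\mu\|+C_\epsilon D|w-\phi_\mu|. \tag{12}$$
Since $|H(w)|\le CD$, we may suppose that $\|\mu\|\le CD/c'$ and $|w-\phi_\mu|\le1$. Then $[\phi_\mu]\le CD/c'$, and (3) gives
$$|H(w)-H(\phi_\mu)|\le C(1+1/c')D|w-\phi_\mu|.$$
Also $|\phi_\mu|^2\le1+3|w-\phi_\mu|$ and $N\|\mu\|^2=O(1)$. So (11) proves (12).

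The infimum over $\mu$ of the right side of (12), regarded as a function of $w\in L^2(\nu)$, is a seminorm. By the Hahn–Banach theorem there is $v^1\in L^2(\nu)$ with
$$\langle v^1,w\rangle=H(w),\qquad |v^1|\le C_\epsilon D,\qquad |\langle v^1,\phi_x\rangle|\le c'\quad(x\in J_S).$$

*Step 2.* We find $v^2$ with
$$\langle v^2,w\rangle=0,\qquad |v^2|\le C_\epsilon N^{-1/2},\qquad |\langle v^2,\phi_x\rangle-\Theta_x(w)|\le\epsilon/3\quad(x\in J_S).$$
Only $T_n=r_n$ and nonempty $J_S$ need attention. Let $\bar w$ be the conditional expectation of $w$ given the design variable $t$. Then $|\Theta_x(w)|\le C|\bar w|$, so we may take $v^2=0$ unless $|\bar w|\ge c_0\epsilon$.

Fix $x_0\in J_S$ and write $x=x_0+bz$. Up to $o(1)$, $\Theta_x(w)$ has the form $(K*u_1)(z)(K*u_2)(z)$ with $\|u_i\|_2\le C$. The transforms $\hat K\hat u_i$ are bounded in $L^1$ and $L^2$, and have uniformly small $L^1$ tails. Hence the transform of the product is bounded in $L^2$ and $L^\infty$, and also has uniformly small $L^1$ tails.

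The function $\hat K$ is analytic and not identically zero, so it vanishes only on a null set. Divide the transform of the product by $\hat K$ where $|\hat K|$ exceeds a small constant, and discard the rest. This gives a real $u_3$ with $\|u_3\|_2\le C_\epsilon$, such that $K*u_3$ is uniformly within $\epsilon/4$ of the product. Put
$$v(t,y)=\frac{1_S(t)\,u_3((t-x_0)/b)\,\psi_{x_0}(y)}{Ng(x_0)E(\psi_{x_0}(Y)^2\mid X=x_0)},\qquad v^2=v-\frac{\langle v,w\rangle}{|\bar w|^2}\,\bar w .$$
Then $\langle v^2,w\rangle=0$ and $\langle v,\phi_x\rangle=K*u_3(z)+o(1)$. The conditional mean of $\psi_{n,x}(Y)$ tends to zero near $x$, so $\langle\bar w,\phi_x\rangle=o(\sqrt N)$. Thus $v^2$ has the required properties.

*Step 3.* Project $v^1,v^2$ on $\mathcal E_S$. Their products with $w$ are unchanged. By (7), their products with $\phi_x$, $x\in J_S$, change by at most $C_\epsilon2^{-(\beta-d/2)p}$, which is below $\epsilon/3$ for large $p$.

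Carry out this construction on a net of mesh $\vartheta$ in the unit sphere, and combine the values by a smooth partition of unity. The radial identities now hold up to $O(\vartheta N^{-1/2})$. Restore them exactly by adding multiples of $w$. The other bounds change by $O(\vartheta)$, so a small fixed $\vartheta$ suffices. Since $\dim\mathcal E_S$ is bounded, the derivative bounds follow. Extend by homogeneity. ∎

For a vector field $U$ on a Euclidean space, write $\mathrm DU(w)=\langle U(w),w\rangle-\operatorname{div}U(w)$.

**Lemma 3.** *Let $U$ be bounded and $C^1$, with bounded derivative and flow $\Psi_t$. Let $G$ be standard normal. From $G$ and auxiliary randomness one can construct a standard normal $G'$ such that, for every $i\ge1$,*
$$E\big[P(G'\ne\Psi_1G\mid G)^i\big]\le e\,E|\mathrm DU(G)|^i .$$

*Proof.* Liouville's formula gives
$$\mathsf J_t(w):=\frac{\mathsf n(\Psi_tw)\det\nabla\Psi_t(w)}{\mathsf n(w)}=\exp\Big(-\int_0^t\mathrm DU(\Psi_{t'}w)\,dt'\Big).$$
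Accept $G'=\Psi_1G$ with probability $\min(1,\mathsf J_1(G))$. The accepted part has density at most $\mathsf n$. On rejection, draw $G'$ from the normalized remainder.

Let $\sigma$ be the first time at which $\int_0^t|\mathrm DU(\Psi_{t'}G)|\,dt'$ reaches one. The conditional rejection probability is at most $\int_0^1|\mathrm DU(\Psi_tG)|1\{t\le\sigma\}\,dt$. Now $1\{t\le\sigma\}\le e\mathsf J_t(G)$. Jensen's inequality and a change of variables finish the proof. ∎

For $u>0$ define
$$\gamma(u)=\max\Big\{0,\ \frac{1-2\alpha+u}{2},\ \frac{1-3\alpha}{2}+u\Big\}. \tag{13}$$
If $\lambda=n^{\alpha-u+o(1)}$, then $\min\{1,\sqrt{\lambda/N},\lambda/\sqrt N\}=n^{-\gamma(u)+o(1)}$.

**Proposition 4.** *Let $u>0$ and $c>\kappa u$. There is a coupling of the truncated sample with a bridge for which $\omega_n=P(R_n^*>c\mid\text{sample})$ satisfies*
$$E\omega_n\le n^{-\gamma(u)+o(1)}+O(n^{-A}).$$
*If $u>2\alpha-1$, then also $E\omega_n^i=O(n^{-A})$ for some $i$.*

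*Proof.* Start from Proposition 2 and use the fields of Proposition 3.

On a block $S$, the field $V^0-V_S^1-V_S^2$ has zero radial component. So $F_S=\mathrm D(V^0-V_S^1-V_S^2)$ is homogeneous of degree one, with Lipschitz constant $O(N^{-1/2})$. Its Gaussian mean is zero, by integration by parts. Let $O_t$ be the Ornstein–Uhlenbeck semigroup and put $W_S=\int_0^\infty\nabla O_tF_S\,dt$. By Mehler's formula, $W_S$ is $C^1$, both $W_S$ and its derivative are $O(N^{-1/2})$, and $\mathrm DW_S=F_S$.

Put $t_n=\sqrt{2u\ell}$. Take smooth radial cutoffs $\chi_1,\chi_2$ on $\mathcal E_S$ that fall from one to zero as $|w|$ crosses $[t_n-1,t_n]$ and $[\ell-1,\ell]$ respectively. Set
$$U_S=\chi_2(V^0-V_S^2)-\chi_1V_S^1-W_S .$$
Then $\mathrm DU_S$ has Gaussian mean zero, vanishes on $|w|<t_n-1$, and is $O(N^{-1/2}(1+|w|)^3)$. Hence
$$E|\mathrm DU_S(G_S)|^i\le N^{-i/2}n^{-u+o(1)},$$
where $G_S$ is the component of $G$ in $\mathcal E_S$.

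Translating the grid of side $M2^{-j_1}$ by whole cells gives $M^d$ partitions of $Q$ into blocks. Let $U$ be the average of $\sum_SU_S$ over these partitions. For each partition, $\sum_S\mathrm DU_S(G_S)$ is a sum of $n^{\alpha+o(1)}$ independent centred terms. Put $\lambda=n^{\alpha-u}$. The triangle inequality, the variance bound and Rosenthal's inequality give
$$E|\mathrm DU(G)|\le n^{o(1)}\frac{\min(\lambda,\sqrt\lambda)}{\sqrt N},\qquad \|\mathrm DU(G)\|_i\le n^{o(1)}\frac{1+\sqrt\lambda}{\sqrt N}. \tag{14}$$

Apply Lemma 3, and replace $G$ by $G'$ in $\Gamma$. The result $\Gamma'$ is again a bridge.

The component of $U$ in a cell depends on boundedly many cells. This component and its derivative are $O(N^{-1/2}\ell^2)$. Therefore $\Psi_1G-G-U(G)$ is $O(N^{-1}\ell^4)$ in each cell, and its product with $\phi_x$ is $o(1)$.

Outside a rare event, $|G_S|^2\le C\ell$ for all blocks, and $|\Theta_x(G)|\le C\ell$. If also $G'=\Psi_1G$, Proposition 2 shows that $Z_n(x)-\Gamma'(\phi_x)$ is within $C2^{-\eta p}\ell$ of the average over partitions of
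$$\sum_S\big\langle(\chi_1V_S^1+V_S^2+W_S)(G_S),\phi_x\big\rangle-\Theta_x(G). \tag{15}$$
Suppose that $x\in J_S$ for some block of the partition. By Proposition 3, the absolute value of (15) is then at most
$$(\kappa/2+\epsilon)t_n^2+C\epsilon\ell+O(1).$$
For large $p$, the proportion of partitions with no such block is at most $d/M$. For these, (15) is at most $C(1+C_1)\ell$ in absolute value. Thus
$$R_n^*\le\kappa u+(2u+C)\epsilon+C2^{-\eta p}+C(1+C_1)/M+o(1).$$
Choosing $\epsilon$, then $p$, then $M$ makes this less than $c$.

The bounds on $\omega_n$ now follow from Lemma 3, (14) and the conditional Jensen inequality. When $u>2\alpha-1$, the second bound in (14) decays as a fixed power of $n$, whatever the value of $i$. ∎

### The lower bound

**Proposition 5.** *Let $0<c<\kappa u$. Uniformly over couplings of the truncated sample with a bridge,*
$$P(R_n^*>c)\ge n^{-\gamma(u)+o(1)}-O(n^{-A}).$$
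*If $u<2\alpha-1$, then $\{R_n^*\le c\}$ is rare.*

*Proof.* Call the given bridge $\Gamma'$. Glue its coupling to that of Proposition 2 along the sample. We compare $\Gamma'$ with $\Gamma$.

Take a small $\epsilon>0$. By (2), there are a measure $\mu$ with $\|\mu\|=1$ and a cube $J'\subset J$ on which
$$\frac{E(\psi_x(Y)^3\mid X=x)}{E(\psi_x(Y)^2\mid X=x)}\cdot\frac{\int K_\mu^3}{\int K_\mu^2}\ge3(\kappa-\epsilon).$$
Let $x_1,\dots,x_L$ be the centres of the cells inside $J'$, so that $L=n^{\alpha+o(1)}$. Put $\phi_i=\sum_l\mu_l\phi_{x_i+bz_l}$. For large $p$, this function is supported in the $i$th cell. By (10),
$$|\phi_i|^2\asymp N,\qquad H(\phi_i)\ge\tfrac12(\kappa-\epsilon-o(1))|\phi_i|^2 .$$

Consider the quadratic form
$$\mathsf s_i(w)=\langle V^0(w),\phi_i\rangle-\sum_l\mu_l\Theta_{x_i+bz_l}(w).$$
It involves only the $i$th cell and has norm $O(1)$. Put $\tilde\phi_i=P_{\mathcal E}\phi_i$. By (8), the first term of $\mathsf s_i(\tilde\phi_i)$ is $H(\tilde\phi_i)$. By (3)–(5), $[\tilde\phi_i]\le C$, so (7) gives $|H(\tilde\phi_i)-H(\phi_i)|\le C2^{-\beta p}N$. Since $\langle\phi_i,k_x\rangle=o(N)$, the second term is also at most $C2^{-\beta p}N$ in absolute value. For large $p$, therefore,
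$$\mathsf s_i(\tilde\phi_i/|\phi_i|)\ge(\kappa-2\epsilon)/2. \tag{16}$$

Take an independent standard normal $\mathcal N_0$, and add $\mathcal N_0\nu(\cdot)/\sqrt n$ to both bridges. Each becomes an isonormal process on $L^2(\nu)$, and $G$ is unchanged. Let $\mathcal N_i$ and $\mathcal N_i'$ be their values at $\phi_i/|\phi_i|$. Each of these two sequences is independent standard normal.

The component of $G$ in the $i$th cell is $\mathcal N_i\tilde\phi_i/|\phi_i|+G_i^\perp$, where $G_i^\perp$ is independent of $\mathcal N_i$ and $E|G_i^\perp|^2=O(1)$. The pairs $(\mathcal N_i,G_i^\perp)$ are independent. By (16), for some constant $C_2$,
$$\mathsf s_i(G)\ge\tfrac12(\kappa-3\epsilon)\mathcal N_i^2-C_2|G_i^\perp|^2 .$$

Put $t_n=\sqrt{2u\ell}$, and take $\epsilon$ small and $p$ large. By Proposition 2 there is $c_1>0$ with the following property. On $\{R_n^*\le c\}$, outside a rare event, every $i$ with $\mathcal N_i\ge t_n-1$ satisfies
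$$\mathcal N_i'\ge\mathcal N_i+\frac{c_1\ell-C_2|G_i^\perp|^2}{|\phi_i|}. \tag{17}$$
Let $\mathcal A_i$ be the event that the right side exceeds $t_n$. It implies $\mathcal N_i\ge t_n-1$, and the $\mathcal A_i$ are independent. Write $\varpi=1-\Phi(t_n)=n^{-u+o(1)}$. Since $1-\Phi$ is convex on $[0,\infty)$, Jensen's inequality gives
$$P(\mathcal A_i)\ge1-\Phi\Big(t_n-\frac{c_1\ell-O(1)}{|\phi_i|}\Big)\ge\varpi(1+N^{-1/2}).$$

On $\{R_n^*\le c\}$, outside a rare event, (17) says that at least as many $\mathcal N_i'$ exceed $t_n$ as there are events $\mathcal A_i$ that occur. Consequently, for every integer $k$,
$$P(R_n^*>c)+O(n^{-A})\ge P\{\mathrm{Bin}(L,\varpi(1+N^{-1/2}))\ge k\}-P\{\mathrm{Bin}(L,\varpi)\ge k\}. \tag{18}$$

Put $\lambda=L\varpi=n^{\alpha-u+o(1)}$. If $u<2\alpha-1$, then $\lambda/N$ grows as a power of $n$. Taking $k$ midway between the two means, Bernstein's inequality makes the right side of (18) at least $1-2e^{-c_0\lambda/N}$.

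In general take $k=\lfloor\lambda\rfloor+1$, and use
$$\frac{d}{d\pi}P\{\mathrm{Bin}(L,\pi)\ge k\}=L\,P\{\mathrm{Bin}(L-1,\pi)=k-1\}.$$
By Stirling's formula, this is at least $c_0L(1+\lambda)^{-1/2}$ for $1\le\pi/\varpi\le1+\min(N^{-1/2},\lambda^{-1/2})$. Integration bounds the right side of (18) below by $c_0\min\{1,\sqrt{\lambda/N},\lambda/\sqrt N\}$. ∎

## III. Main Results

Recall $R_n$ from (1), $\kappa$ from (2) and $\gamma$ from (13). Both theorems apply to each of $g_n$, $h_n$ and $r_n$.

**Theorem A.** *Assume* (C1)–(C3). *Under every coupling,*
$$\liminf_{n\to\infty}\frac{nb_n^d}{\log n}\sup_J|\varepsilon_n|\ge\kappa(2\alpha-1)_+\quad\text{almost surely}.$$
*There is a coupling under which*
$$\lim_{n\to\infty}\frac{nb_n^d}{\log n}\sup_J|\varepsilon_n|=\kappa(2\alpha-1)_+\quad\text{almost surely}.$$
*In particular, the best constants in probability and almost surely are the same.*

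*Proof.* Write $c_*=\kappa(2\alpha-1)_+$. If $0<c<c_*$, Propositions 1 and 5 show that $\{R_n\le c\}\cap\Omega_n$ is rare under every coupling. The Borel–Cantelli lemma gives the lower bound.

If $c>c_*$, choose $u>(2\alpha-1)_+$ with $\kappa u<c$. By Propositions 1 and 4, there are couplings for which the conditional probability $\omega_n$ of $\{R_n>c\}\cap\Omega_n$, given the sample, satisfies $E\omega_n^i=O(n^{-2})$ for some $i$. Hence $\sum_nP(\omega_n>\epsilon)<\infty$ for every $\epsilon>0$. A diagonal choice gives $c_n\downarrow c_*$ and couplings for which the corresponding $\omega_n$ tend to zero almost surely.

Take a single uniform variable $\mathsf U$, independent of the whole sample. If $\mathsf U<\omega_n$, draw $\rho_n$ from its conditional law given the sample and the event $\{R_n>c_n\}\cap\Omega_n$. Otherwise condition on the complementary event. For each $n$ this reproduces the chosen coupling. Almost surely, both $\mathsf U>\omega_n$ and $\Omega_n$ hold for all large $n$, and so $\limsup R_n\le c_*$. ∎

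The second theorem describes how reliably a given level can be met. Put
$$\pi_n(c)=\inf_{\text{couplings}}P(R_n>c),\qquad \gamma_*=\frac{s\theta(1-\alpha)}2-1>0 .$$

**Theorem B.** *Assume* (C1)–(C3), *and let $c>0$. If $\kappa>0$ and $\gamma(c/\kappa)<\gamma_*$, then*
$$\lim_{n\to\infty}\frac{-\log\pi_n(c)}{\log n}=\max\Big\{0,\ \frac{1-2\alpha+c/\kappa}{2},\ \frac{1-3\alpha}{2}+\frac c\kappa\Big\}.$$
*If $\kappa=0$, then $\pi_n(c)\le n^{-\gamma_*+o(1)}$.*

*Proof.* We may choose $\zeta$ so that $s\zeta-1$ is arbitrarily close to $\gamma_*$, and we take $A>\gamma_*$. If $\kappa>0$, the exceptional probabilities in Proposition 1 are then smaller than $n^{-\gamma(c/\kappa)}$ by a power of $n$. Apply Proposition 4 with $u\uparrow c/\kappa$ and Proposition 5 with $u\downarrow c/\kappa$, and use the continuity of $\gamma$. If $\kappa=0$, Proposition 4 applies with arbitrarily large $u$. ∎

For infinitely differentiable kernels, the moment condition in (C3) reduces to $s>3$ and $\alpha<1-2/s$. The latter is the restriction from above on $\alpha$ in Theorem B of Mack and Silverman (1982). For the Epanechnikov kernel on the line it reads $s>\max\{4,3/(1-\alpha)\}$. If (C2) holds for every $s$, Theorem B covers every $c>0$. For $g_n$ one may take $Y$ normal and independent of $X$, so only continuity and positivity of $g$ on $Q$ are required of the density.

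We always have
$$\frac{|\int K^3|}{\int K^2}\le\Lambda\le\sup|K|,$$
which gives $9/14\le\Lambda\le3/4$ for the Epanechnikov kernel. The lower bound, which reflects the skewness at a single point, need not be sharp. Indeed, letting $\mu$ approximate a very wide smooth bump shows that $\Lambda>0$ even when $\int K^3=0$. Thus $\kappa=\Lambda/3>0$ for density estimation. For the Nadaraya–Watson estimate,
$$\kappa=\frac\Lambda3\,\sup_{x\in J}\frac{|E((Y-r(x))^3\mid X=x)|}{g(x)\operatorname{var}(Y\mid X=x)},$$
which vanishes for symmetric errors.

Two matters are left open. We have not evaluated $\Lambda$ in closed form for the usual kernels. When $\kappa(2\alpha-1)_+=0$, Theorem A shows that the best remainder is $o(\log n/(nb_n^d))$, but does not give its exact order.
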